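# Differential Privacy of Residual Perturbation: Vanishing Input Noise and a Critical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual perturbation trains a ResNet with Gaussian noise added to its input and to every block. Its existing privacy theorem assumes normally distributed activations, requires noise that grows with the number of epochs, and asserts a gain of $1/(i+1)$ at depth $i$. We improve the noise requirement and determine the worst-case dependence on depth. With uniformly sampled minibatches and large classes, input noise of order $1/\sqrt{\log N}$ protects the features and labels of $N$ records for every architecture, and this order is optimal. For blocks with bounded outputs, we show that the privacy of the trained weights has a critical depth. Well below it, hidden noise may give essentially no amplification. Well above it, leakage decays at least exponentially. We determine the critical depth and the decay exponent up to absolute constants at every signal-to-noise ratio, allowing for backpropagation and batch statistics.

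## I. Introduction

A trained network can reveal its training records, and differential privacy (DP) [1] limits such leakage. The usual way to obtain DP is to clip and perturb per-sample gradients [2]. Tao, Ling, Shi and Wang [3] proposed to perturb the forward pass of a ResNet instead. Their main theorem asserts that the trained model is private, and that the Rényi budget of its $i$-th block is $1/(i+1)$ times that of the noisy inputs. They note that the bound is loose and ask for a tighter one.

Two effects are absent from their analysis. First, a noisy record is hidden among the other noisy records of its class, which improves privacy. Second, after one update the shallow weights depend on the protected record, and they pass that dependence on through every later minibatch. This harms privacy. The proof in [3] compares forward passes with identical weights and does not account for it. We analyze both effects.

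### A. Our Contribution

Suppose that training takes $T$ steps with batch size $b$ on $N$ records of norm at most $R$. Let $E=Tb/N$, and let $\pi$ and $\gamma$ be the input and hidden noise levels.

- **Less noise, for every architecture (Theorem 1).** The condition in [3] is $\pi\gtrsim R\sqrt{E\log(1/\delta)}/\epsilon$. Under sampling with replacement, that noise gives the whole model a budget $O(\epsilon/\sqrt n)$ when the class size $n$ is large. For classes of size proportional to $N$, the optimal noise has order $R/\sqrt{\log N}$ over a polynomial range of $E$ and $\delta$.
- **Exponential amplification with depth (Theorem 2).** If block outputs are bounded by $G$, leakage into the trained weights at depth $i$ is multiplied by at most $(4es(T+i)/i)^i$, where $s=bG^2/\gamma^2$. The same factor serves for all Rényi orders and all samplers, and normality is not assumed. A finer bound covers large $s$.
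- **Optimality (Theorem 3).** The critical depth has order $Ts$ for $s\le1$ and $T\sqrt s\,e^{s/2}$ for $s\ge1$. The decay exponent beyond it is optimal up to a constant. In particular, the factor $1/(i+1)$ can fail for bounded blocks below the critical depth.

### B. Related Work

Forward-pass noise has also been analyzed for neural SDEs [4] and for softmax outputs with public labels [5]. These works compose a per-step guarantee over training. Amplification by iteration [6] and by mixing [7] gives decay along a Markov chain with prescribed kernels, and [8] applies such ideas to the layers of graph networks. That theory covers one pass through fixed layers. During training, however, every layer has memory and receives feedback from deeper layers, so the layers do not form such a chain. We know of no earlier matching bounds on how the privacy of trained weights depends on depth.

Our depth analysis treats the network as a line of noisy relays. The recursion in Lemma 2 follows the information-percolation method of Evans and Schulman [9] and Polyanskiy and Wu [10]. Ling and Scarlett [11] used a version for mutual information to bound the *information velocity* of binary relays without feedback. DP requires control of likelihood-ratio tails, which Lemma 1 supplies uniformly in the Rényi order. The reduction to binary inputs in that lemma is due to Ordentlich and Polyanskiy [12].

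Positive information velocity goes back to Rajagopalan and Schulman [13]. Our relay protocol is a one-bit analogue of the difference-tracking scheme of Domanovitz et al. [14], whose signals are bounded only in mean square. The idea of making SGD emulate another algorithm is from Abbe and Sandon [15].

Theorem 1 uses a truncated form of the moments accountant [2]. The principle of hiding one noisy record among others comes from subsampling [16] and shuffling [17], [18]. The main technical novelty lies in Theorems 2 and 3.

### C. Organization

Sec. II describes the training algorithm. Sec. III states the results, Sec. IV proves them, and Sec. V concludes.

### D. Notations

We write $\Phi$ for the standard normal distribution function, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Logarithms are natural.

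## II. Algorithms

### A. Residual Perturbation

The dataset is $S=\{(x_k,y_k)\}_{k=1}^N$, with $x_k\in\mathbb R^d$, $\|x_k\|_2\le R$, and labels in a finite set. At each step $t=1,\dots,T$, a sampler chooses $b$ indices. The index sequence is independent of the data and of all other randomness. The forward pass is

$$X_t^0=(\text{batch features})+\pi Z_t,\qquad X_t^{i+1}=F_i(X_t^i;U^i_{t-1})+\gamma Z_t^i\quad(0\le i<M).\tag{1}$$

Here $\pi,\gamma>0$, and the $Z$'s are independent standard Gaussian $b\times d$ matrices. The blocks $F_i$ may mix rows. Strategy I of [3] is the case $F_i(X;U)=X+\mathrm{BN}(\psi(XU^\top))$, with batch normalization $\mathrm{BN}$ and activation $\psi$. We put $\mu=2R/\pi$.

### B. Training by Backpropagation

The loss depends on $X_t^M$, the batch labels, and the last-layer weights $U^M$. All weights have a data-independent initialization and are updated by SGD. The chain rule and induction on $t$ give the following property.

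**Locality.** $U_t^i$ is a fixed measurable function of the initialization, the sampled labels, and the activations $X_r^j$ with $j\ge i$ and $r\le t$.

Our upper bounds use nothing else about the optimizer, so they also cover momentum, weight decay and Adam. Sharing weights between blocks would violate locality.

The *input stream* consists of the sampled labels and $X_1^0,\dots,X_T^0$. We write $W^i=(U_t^j)_{j\ge i,\,t\le T}$ for the whole trajectory of the weights at depth $i$ and beyond.

## III. Main Theory

**Definition 1.** Suppose a release has laws $P,Q$ under datasets $S,S'$. Its *privacy curve* is $\sup_O\{P(O)-e^\epsilon Q(O)\}$, as a function of $\epsilon\ge0$. The release is $(\epsilon,\delta)$-DP for this pair if the curve at $\epsilon$ is at most $\delta$ for both orders of the pair. Its Rényi divergence of order $\alpha>1$ is $D_\alpha=(\alpha-1)^{-1}\log\mathbb E_P(dP/dQ)^{\alpha-1}$.

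For comparison, Theorem 1 of [3] takes $\lambda\in(0,1)$ and $\alpha=1+\log(1/\delta)/((1-\lambda)\epsilon)$, and requires

$$\pi>R\sqrt{2E\alpha/(\lambda\epsilon)},\qquad \gamma>G\sqrt{2E\alpha/(\lambda\epsilon)}.\tag{2}$$

Assuming normal block outputs with expectation bounded by $G$, it asserts that $U^i$ is $((\lambda/(i+1)+1-\lambda)\epsilon,\delta)$-DP. Its proof changes one feature vector and leaves the labels fixed.

### A. Differential Privacy Guarantee for the Whole Model

**Theorem 1.** *Let the $Tb\ge N$ sampled indices be independent and uniform. Let $S,S'$ differ in one record, and suppose that its old and new labels each occur in at least $n\ge1$ unchanged records. Put $\iota=1$ if these labels agree and $\iota=0$ otherwise. Given $\epsilon>0$ and $\delta\in(0,1)$, let $\beta=2+(2/\epsilon)\log(2/\delta)$. If*

$$e^{\mu^2}\le\iota+\frac{n\epsilon}{4e\beta E},\qquad \exp\Big(\frac{\mu^2}{2}+\mu\sqrt{2\log\frac{\beta E}{\delta}}\Big)\le\iota+\frac n\beta,\tag{3}$$

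*then the input stream, all activations and all weights are jointly $(\epsilon,\delta)$-DP for this pair, whatever the blocks and $\gamma$.*

**Corollary 1.** *In the setting of Theorem 1:*

*(a) Suppose that the label is unchanged and $\pi$ satisfies (2). Put $L=\log(1/\delta)$ and $\tilde\epsilon=2\sqrt{\lambda(1-\lambda)}\,\epsilon$. If $\tilde\epsilon\le1$, $\delta\le\min(\tilde\epsilon,1/N)$ and $n\ge25L^2$, then the whole model is $(9\tilde\epsilon/\sqrt n,\delta)$-DP.*

*(b) Fix $\epsilon\in(0,1]$ and $\kappa\in(0,1)$. Suppose $n\ge\kappa N$, $E\le N^{1-\kappa}$ and $N^{-1/\kappa}\le\delta\le1/4$. For large $N$, noise $\pi=O_\kappa(R/\sqrt{\log N})$ gives $(\epsilon,\delta)$-DP, even if the label changes. Any such guarantee valid for all architectures requires $\pi\ge R/\sqrt{2\log(10Tb)}$.*

By the AM–GM inequality, the budget asserted in [3] for block $i$ is at least $\tilde\epsilon/\sqrt{i+1}$. Part (a) therefore replaces $i+1$ by $n/81$, for all blocks at once and without assumptions on the network.

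### B. Differential Privacy Guarantee at Each Depth

Now assume that, for all blocks, inputs and weights,

$$\|F_i(X;U)\|_F\le\sqrt b\,G.\tag{4}$$

This holds if each row has norm at most $G$. It can be enforced by clipping or normalizing after the skip connection is added.

Condition (4) bounds the expected output of a block *given its input*. The proof in [3] instead bounds an unconditional mean and assumes normality, and neither hypothesis implies the other. Some condition like (4) is needed for exponential decay, since identity blocks merely raise the noise variance to $\pi^2+i\gamma^2$.

Define

$$s=\frac{bG^2}{\gamma^2},\qquad \eta=\min\{4s,\;2\Phi(\sqrt s)-1\},\qquad v=\frac{\eta}{1-\eta},$$

$$\tau_i=\mathbb P\big[\mathrm{Bin}(T+i-1,\eta)\ge i\big],\qquad I_i=i\log\Big(1+\frac{i}{v(T+i)}\Big).$$

Then $v\asymp s$ for $s\le1$, and $v\asymp\sqrt s\,e^{s/2}$ for $s\ge1$.

**Theorem 2.** *Assume (4). For any sampler, any datasets $S,S'$ with the same labels, and $1\le i\le M$:*

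*(a) For every $\alpha>1$,*
$$e^{(\alpha-1)D_\alpha(W^i)}-1\le\tau_i\big(e^{(\alpha-1)D_\alpha(\text{input stream})}-1\big).$$

*(b) If the input stream is $(\epsilon,\delta)$-DP, then $W^i$ is $(\epsilon+\kappa,\,2\tau_i\delta/\kappa)$-DP for every $\kappa\in(0,1]$.*

*(c) $W^i$ is $(0,\sqrt{\tau_i})$-DP. If only one record differs, and it is sampled $E'$ times in expectation, then $W^i$ is also $(0,\mu\sqrt{E'\tau_i})$-DP.*

*(d) Always $\tau_i\le(e\eta(T+i)/i)^i$. If $i\ge54Tv$, then $\tau_i\le e^{-I_i/4}$.*

*If the blocks act on each row separately, with output norm at most $G$, the same conclusions hold with $(T,s)$ replaced by $(Tb,G^2/\gamma^2)$.*

Parts (a) and (b) can be combined with any bound for the input stream, and (b) applies directly to Theorem 1. The budget of [3] never falls below $(1-\lambda)\epsilon$. By contrast, (c) and (d) give $\epsilon=0$ with exponentially small $\delta$ at large depth.

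### C. Optimality and the Critical Depth

Let $b$ divide $N$, let $T\ge2$ and $d\ge3$, and pass through the data cyclically. The first record is $(Re_1,1)$ in $S$ and $(-Re_1,1)$ in $S'$. All other records are $(0,0)$.

The first $t$ steps of the input stream then have the same privacy curve $\delta_t(\epsilon)$ as the pair $\mathcal N(\mu_t,1)$, $\mathcal N(0,1)$, where $\mu_t=\mu\sqrt{\lceil tb/N\rceil}$.

For $i\ge1$, let $\delta_i^*(\epsilon)$ be the supremum of the privacy curve of the final weights $U_T^i$. The supremum is over networks of any depth $M>i$, with smooth blocks satisfying (4) and a smooth loss, trained by plain SGD with step size one.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every $s>0$:*

*(a) If $1\le t<T$ and $i\le cv(T-t)$, then for all $\epsilon\ge0$,*
$$\delta_t(\epsilon)-Ce^{\epsilon-c\eta(T-t)}\le\delta_i^*(\epsilon)\le\delta_T(\epsilon).$$

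*(b) If $i\ge54Tv$ and $\mu_T\le1$, then*
$$c\,\mu_T\,e^{-CI_i}\le\delta_i^*(0)\le\mu_T\,e^{-I_i/8}.$$

Thus the critical depth has order $Tv$. When $\eta T$ is large, a block at depth $i\ll Tv$ can leak almost as much as the input stream itself.

### D. Remark on the Privacy Budget

The layerwise conclusion of [3] does not follow from (2) and (4). Take $i=1$, $\lambda=2/3$, $\epsilon=1$ and $b=N$, with both noise levels just above (2). The asserted guarantee is then $(2/3,\delta)$-DP.

As $\delta\to0$ we have $\mu_T^2\sim4/(9\log(1/\delta))$. The Gaussian tail estimate gives $\delta_{3T/4}(2/3)=\delta^{2/3+o(1)}$, which is much larger than $\delta$. Now fix a small $\delta$, take $T$ to be a large multiple of four, and let $N\to\infty$. Then $s\to\infty$, and Theorem 3(a) gives $\delta_1^*(2/3)>\delta$.

This example does not satisfy the normality assumption of [3]. It is consistent with Theorem 1, since the sampler is cyclic and the changed record is alone in its class.

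## IV. Technical Proofs

### A. Proof of Theorem 1

It suffices to treat the input stream, because everything else is post-processing. Let $\varphi_z$ be the density of $\mathcal N(z,\pi^2I)$, and let the changed record be $(x,y)$ in $S$ and $(x',y')$ in $S'$. The stream consists of $Tb$ independent draws from

$$P=H+p/N\qquad\text{or}\qquad Q=H+p'/N.$$

Here $p$ is $\varphi_x$ placed on label $y$, $p'$ is $\varphi_{x'}$ placed on label $y'$, and $H$ comes from the unchanged records. On each of the labels $y,y'$ we have $H\ge(n/N)m$, where $m$ is an average of densities $\varphi_z$ with $\|z\|_2\le R$.

*Second moment.* We have $\int(\varphi_x-\varphi_z)^2/\varphi_z=e^{\|x-z\|_2^2/\pi^2}-1\le e^{\mu^2}-1$. If $y=y'$, convexity of $1/m$ and the triangle inequality give $\int(p-p')^2/m\le4(e^{\mu^2}-1)$. If $y\ne y'$, the same integral is at most $2e^{\mu^2}$. By (3),

$$\chi^2:=\int\frac{(P-Q)^2}{Q}\le\frac{4(e^{\mu^2}-\iota)}{nN}\le\frac{\epsilon}{e\beta Tb}.\tag{5}$$

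*Large likelihood ratios.* Put $\ell=P/Q$, $a=1/(\beta-1)$ and $A=\{\ell>1+a\}$. On $A$ the label is $y$, and

$$P\le\beta(P-Q)\le\beta p/N,\qquad \varphi_x>\iota\varphi_{x'}+anm=(\iota+an)\tilde m,$$

where $\tilde m$ is again a mixture of the $\varphi_z$.

By Jensen's inequality, $\log(\varphi_x/\tilde m)$ is at most the corresponding average of the functions $\log(\varphi_x/\varphi_z)$. Under $\varphi_x$, that average is Gaussian with mean at most $\mu^2/2$ and standard deviation at most $\mu$. Since $an\ge n/\beta$ and $\Phi(-u)\le e^{-u^2/2}/2$ for $u\ge0$, the second condition in (3) gives $p(A)\le\delta/(2\beta E)$. Hence $Tb\,P(A)\le\delta/2$.

*Composition.* Since $(1+a)^{\beta-2}\le e$, Taylor's theorem gives

$$\ell^\beta\mathbf 1_{A^c}\le1+\beta(\ell-1)+\tfrac e2\beta(\beta-1)(\ell-1)^2.$$

Integrating against $Q$ and using (5), we get $(\mathbb E_P[\ell^{\beta-1}\mathbf 1_{A^c}])^{Tb}\le e^{(\beta-1)\epsilon/2}$.

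By Markov's inequality, the probability that no draw lies in $A$ and the total log-likelihood ratio exceeds $\epsilon$ is at most $e^{-(\beta-1)\epsilon/2}\le\delta/2$. So the total log-likelihood ratio exceeds $\epsilon$ with probability at most $\delta$, which implies the DP inequality. The hypotheses are symmetric in $S$ and $S'$. ∎

### B. Proof of Corollary 1

(a) Condition (2) gives $\mu^2\le\tilde\epsilon^2/(2EL)$. The inequalities $L\ge\log N$ and $N>n\ge25L^2$ force $L\ge2$. We apply Theorem 1 with budget $\epsilon'=9\tilde\epsilon/\sqrt n\le1$, for which $\beta\le6L/\epsilon'$. The first condition in (3) holds because

$$e^{\mu^2}-1\le\frac{\tilde\epsilon^2}{EL}\le\frac{n\epsilon'^2}{24eEL}\le\frac{n\epsilon'}{4e\beta E}.$$

Next, $\log(\beta E/\delta)\le\log(L\sqrt nE/(\tilde\epsilon\delta))\le3L+\log E\le3EL$. The exponent in the second condition is therefore at most $(1/4+\sqrt3)\tilde\epsilon\le2\tilde\epsilon$. That condition holds because $n/\beta\ge7.5\tilde\epsilon\ge e^{2\tilde\epsilon}-1$.

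(b) For large $N$, both right sides in (3) are at least $N^{\kappa/2}$, and $\log(\beta E/\delta)=O_\kappa(\log N)$. So (3) holds when $\mu^2$ is a sufficiently small multiple of $\log N$.

For necessity, give all records the same label and the feature $-Re_1$, and change one feature to $Re_1$. Use a single block $x\mapsto x+u\,h(x_1)e_1$, where $h$ is smooth, zero on $(-\infty,0]$ and positive elsewhere. Start at $u=0$, and take the first output coordinate as the loss.

The final $u$ is negative exactly when some noisy input has a positive first coordinate. This event has probability at most $Tb\,e^{-\mu^2/8}/2$ before the change. After the change, its probability is at least $1-(1-1/(2N))^{Tb}\ge1-e^{-1/2}$. Thus $(1,1/4)$-DP forces $e^{\mu^2/8}\le10Tb$. ∎

### C. Proof of Theorem 2

#### 1) Some Lemmas

For $u>0$ and $x\ge0$, let $f_u(x)=(1-ux)_+^2$. This function is bounded and convex, and its derivative is concave.

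**Lemma 1.** *Let $\ell\ge0$ be an integrable random variable and $m$ a random vector with $\|m\|_2\le\gamma\sqrt s$. Let $Y=m+\gamma Z$, where $Z$ is standard Gaussian and independent of $(\ell,m)$. Then, for $f=f_u$,*

$$\mathbb Ef(\mathbb E[\ell\mid Y])\le\eta\,\mathbb Ef(\ell)+(1-\eta)f(\mathbb E\ell).$$

*Proof.* First suppose that $(\ell,m)$ equals $(\ell_1,m_1)$ with probability $q\in(0,1)$ and $(\ell_0,m_0)$ otherwise, where $\ell_1<\ell_0$. Put

$$g(p)=f(\ell_0+p(\ell_1-\ell_0)),\qquad \Psi(p)=g(p)-g(q)-g'(q)(p-q).$$

Both $g$ and $g'$ are convex. Hence $\Psi(p)/(p-q)^2=\int_0^1(1-r)g''(q+r(p-q))\,dr$ is nondecreasing in $p$. Together with the convexity of $\Psi$, this gives

$$\Psi(p)\le\Psi(1)\frac{(p-q)^2}{(1-q)^2}\quad(0\le p\le1),\qquad \Psi(p)\le\Psi(0)\frac{q-p}{q}\quad(0\le p\le q).\tag{6}$$

Let $k_j$ be the density of $\mathcal N(m_j,\gamma^2I)$ and let $k=qk_1+(1-q)k_0$. The posterior probability $p=qk_1/k$ satisfies $p-q=q(1-q)(k_1-k_0)/k$. With $a_1=q\Psi(1)$ and $a_0=(1-q)\Psi(0)$, we have

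$$\mathbb Ef(\ell)-f(\mathbb E\ell)=a_0+a_1,\qquad \mathbb Ef(\mathbb E[\ell\mid Y])-f(\mathbb E\ell)=\int k\Psi(p).$$

From (6) and $k\ge qk_1$,

$$k\Psi(p)\le a_1\frac{(k_1-k_0)^2}{k_1}\ \text{ everywhere},\qquad k\Psi(p)\le a_0(k_0-k_1)\ \text{ where }k_1<k_0.\tag{7}$$

Where $k_1\ge k_0$, the first bound is at most $a_1(k_1-k_0)$. Therefore

$$\int k\Psi(p)\le(a_0+a_1)\int(k_1-k_0)_+\le(a_0+a_1)\big(2\Phi(\sqrt s)-1\big).$$

Alternatively, where $k_1<k_0$, average the two bounds in (7) with weights $k_1/k_0$ and $1-k_1/k_0$. This shows that, everywhere,

$$k\Psi(p)\le(a_0+a_1)\frac{(k_1-k_0)^2}{\max(k_0,k_1)}\le4(a_0+a_1)\big(\sqrt{k_1}-\sqrt{k_0}\big)^2.$$

Since $\int(\sqrt{k_1}-\sqrt{k_0})^2=2(1-e^{-\|m_1-m_0\|_2^2/(8\gamma^2)})\le s$, the two-point case is proved.

In general, let $\nu$ be the law of $(\ell,m)$, and put $\bar\ell=\mathbb E\ell$ and $w=\mathbb E(\ell-\bar\ell)_+$. The case $w=0$ is trivial. For each pair of points with $\ell_1<\bar\ell<\ell_0$, take the two-point law with $q=(\ell_0-\bar\ell)/(\ell_0-\ell_1)$. Mix these laws with weights $w^{-1}(\ell_0-\ell_1)\,d\nu\,d\nu$. The mixture equals $\nu$ on $\{\ell\ne\bar\ell\}$, and we complete it with point masses on $\{\ell=\bar\ell\}$.

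In every component, $\ell$ has mean $\bar\ell$. By Jensen's inequality, conditioning on the component as well as on $Y$ can only increase the left side of the lemma. Averaging the two-point inequality finishes the proof. ∎

Let $P,Q$ be the laws under $S,S'$ of the initialization, the sampled labels and all activations. These laws are mutually absolutely continuous. Let $\mathcal F_t^i$ be generated by the initialization, all sampled labels, and the $X_r^j$ with $j\ge i$ and $r\le t$. Let $\ell_t^i=dQ/dP$ on $\mathcal F_t^i$.

By locality, $W^i$ is $\mathcal F_T^i$-measurable. Moreover, $\ell_T^0$ is the likelihood ratio of the input stream, since the remaining randomness is independent of the stream and has the same law under both datasets.

**Lemma 2.** *Fix $u>0$ and put $\Delta_t^i=\mathbb E_Pf_u(\ell_t^i)-f_u(1)$. Then $\Delta_T^i\le\tau_i\Delta_T^0$.*

*Proof.* Let $\mathcal H_t^i=\sigma(\mathcal F_{t-1}^i,X_t^i)$. By locality, $\mathcal F_t^i$ is generated by $\mathcal H_t^i$ and $Z_t^i,\dots,Z_t^{M-1}$. Under both laws, these noises are standard Gaussian and independent of $\mathcal H_t^i$. Hence $\ell_t^i$ is $\mathcal H_t^i$-measurable. It follows that

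$$\ell_t^{i+1}=\mathbb E_P[\ell_t^i\mid\mathcal F_{t-1}^{i+1},X_t^{i+1}],\qquad \ell_{t-1}^{i+1}=\mathbb E_P[\ell_t^i\mid\mathcal F_{t-1}^{i+1}].$$

The matrix $m=F_i(X_t^i;U_{t-1}^i)$ is $\mathcal H_t^i$-measurable and has $\|m\|_F\le\gamma\sqrt s$. Also $\mathcal F_{t-1}^{i+1}\subseteq\mathcal H_t^i$. We may thus apply Lemma 1 conditionally on $\mathcal F_{t-1}^{i+1}$, with $\ell=\ell_t^i$ and $Y=X_t^{i+1}$. Taking expectations gives

$$\Delta_t^{i+1}\le\eta\Delta_t^i+(1-\eta)\Delta_{t-1}^{i+1}.\tag{8}$$

We have $\Delta_0^i=0$ because the labels agree, and $\Delta_t^0\le\Delta_T^0$ by Jensen's inequality.

Unroll (8) as a walk from $(i,T)$ that lowers the depth with probability $\eta$ and otherwise lowers the time. The walk reaches depth zero before time zero exactly when $i$ successes precede the $T$-th failure. That event has probability $\tau_i$. ∎

#### 2) The Proof of Theorem 2

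(a) A change of variables shows that $\int_0^\infty f_u(x)u^{\alpha-2}\,du$ is a finite positive constant times $x^{1-\alpha}$. Integrating Lemma 2 against $u^{\alpha-2}du$ therefore gives

$$\mathbb E_P(\ell_T^i)^{1-\alpha}-1\le\tau_i\big(\mathbb E_P(\ell_T^0)^{1-\alpha}-1\big).$$

Post-processing gives (a).

(b) Take $u=e^\epsilon$. Then $f_u(1)=0$, and $\Delta_T^0\le\mathbb E_P(1-e^\epsilon\ell_T^0)_+\le\delta$. For $k=e^\kappa$ and $x\ge0$, write $1-kx=k(1-x)-(k-1)$. The AM–GM inequality gives

$$(1-kx)_+\le\frac{k^2}{4(k-1)}(1-x)_+^2\le\frac2\kappa(1-x)_+^2.$$

Taking $x=e^\epsilon\ell_T^i$, we get $\mathbb E_P(1-e^{\epsilon+\kappa}\ell_T^i)_+\le2\tau_i\delta/\kappa$. The left side is the privacy curve of $\mathcal F_T^i$ at $\epsilon+\kappa$. The same argument applies with $P$ and $Q$ exchanged.

(c) Take $u=1$. The total variation distance on $\mathcal F_T^i$ is $\mathbb E_P(1-\ell_T^i)_+\le\sqrt{\tau_i\Delta_T^0}$, and $\Delta_T^0\le1$. Since $(1-x)_+^2\le2(x-1-\log x)$, the quantity $\Delta_T^0$ is also at most twice the Kullback–Leibler divergence of the input stream. Revealing the sampled indices bounds that divergence by $E'\mu^2/2$.

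(d) A union bound gives $\tau_i\le\binom{T+i-1}{i}\eta^i$, which implies the first estimate.

The number of successes before the $T$-th failure has generating function $(1-v(z-1))^{-T}$. Put $y=i/(v(T+i))$ and $z=1+y/2$. Since $vy\le1$, Markov's inequality gives

$$\tau_i\le(1-vy/2)^{-T}(1+y/2)^{-i}\le e^{Tvy-I_i/2}.$$

If $i\ge54Tv$, concavity of the logarithm gives $Tvy\le i\min(1,y/54)\le I_i/\log55\le I_i/4$.

For blocks that act row by row, repeat the proof with each row counted as one time step. ∎

### D. Proof of Theorem 3

#### 1) Some Lemmas

Put $p=\Phi(-\sqrt s)$ and $\theta=1-2p$. A *relay protocol* has nodes $0,\dots,i$, and node $0$ holds a bit $\xi$. In each step, for $j=0,\dots,i-1$ in order, node $j$ sends a bit to node $j+1$. Each transmission is flipped independently with probability $p$.

The bit sent by node $j$ may depend on the bit it has just received (on $\xi$ if $j=0$), and on all bits received in earlier steps by nodes $j,\dots,i$. At the end, node $i$ computes an output $\hat\xi$ from the bits it has received.

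**Lemma 3.** *Fix $1\le t<T$ and $a_*\in\mathbb R$. Let $\xi$ indicate that the first coordinates of the noisy copies of record $1$ in steps $1,\dots,t$ have sum greater than $a_*$. For any relay protocol with $T-t$ steps, there are networks as in Sec. III-C in which a function of $U_T^i$ has law arbitrarily close to that of $\hat\xi$, under both $S$ and $S'$.*

*Proof.* *Construction.* Let $M=i+1$, $A=2^{2^{i+1}}$, $0<G'<G$ and $\zeta>0$. Choose the following smooth functions.

- $h$ is periodic, with $h'=1$ outside a fraction $\zeta$ of each period. Its period is independent of $\zeta$ and so short that $G'^2+(A^2+1)\sup h^2\le G^2$. A smoothed sawtooth has these properties.
- $\rho:\mathbb R\to[0,1]$ equals $\mathbf 1\{z>0\}$ for $|z|\ge\zeta$.
- $\omega$ and $\nu$ are constant near each integer $u\ge0$. If $u$ has $l$ digits in base $A$, then $\omega(u)=A^l$ and $\nu(u)=\mathbf 1\{l<t\}$. Zero has no digits.

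Block $j$ has a scalar parameter $u_j$, and block $0$ has a further parameter $a$. All parameters start at zero. For $j\ge1$, let $z_j$ be the batch mean of the first input coordinate of block $j$, and put $r_j=\rho(z_j)$ and $c_j=2^{2^jr_j}$. Put $r_0=\rho(a-a_*)$ and $c_0=1$. Block $j$ maps a row $x$ to

$$\Big(G'\sigma_j(u_j,r_j),\ \ c_j\,h\big(x_2-\omega(u_j)u_j\big),\ \ h\big(x_3-\mathbf 1\{j=0\}\,\nu(u_0)\,a\,x_1\big),\ \ 0,\dots,0\Big).$$

The smooth functions $\sigma_j:\mathbb R^2\to[-1,1]$ are chosen below. Condition (4) holds for any choice. The loss is the batch average of $x_2^M+b\,y\,x_3^M$.

*The updates.* Suppose that every evaluation of $h$ has derivative one and that every $|z_j|>\zeta$. Then no gradient passes through the first output coordinate of any block. By induction the $u_j$ are integers, and one SGD step gives

$$u_j\leftarrow u_j+\omega(u_j)\,c_jc_{j+1}\cdots c_i,\qquad a\leftarrow a+\nu(u_0)\sum_{k=1}^b y_kx^0_{k1}.$$

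The product $c_j\cdots c_i$ is an integer in $[1,A)$, and it determines all the bits $r_l$ with $l\ge\max(j,1)$. The update appends this product to $u_j$ as a new leading digit. Thus $u_j$ records the time and every bit received so far by nodes $j,\dots,i$. The parameter $a$ accumulates the sum defining $\xi$ for $t$ steps and then stays fixed.

Choose $\sigma_j$ to equal $1$ during the first $t$ steps. Afterwards, let it equal $+1$ or $-1$ according as the protocol sends $1$ or $0$. Only finitely many values of $u_j$ are reachable, so a smooth choice exists.

Since $z_{j+1}=G'\sigma_j+\mathcal N(0,\gamma^2/b)$, the signs are flipped independently with probability $\Phi(-\sqrt b\,G'/\gamma)$. Provided also that $|a-a_*|>\zeta$ after step $t$, the network runs the protocol with this flip probability, and the final $u_i$ determines its output.

*The exceptional event.* Each argument of $h$, and each $z_j$, contains a fresh Gaussian term of fixed positive variance. The sum defining $\xi$ is also a nondegenerate Gaussian. A union bound shows that the conditions imposed above fail with probability tending to zero as $\zeta\to0$. Finally, the law of the protocol's output is continuous in the flip probability, so we may let $G'\uparrow G$. ∎

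**Lemma 4.** *(a) If $i\le cvT'$, some protocol with $T'$ steps has error probability at most $Ce^{-c\eta T'}$ for either value of $\xi$.*

*(b) If $i\ge54Tv$, some protocol with $\lfloor T/2\rfloor$ steps outputs $\xi$ flipped independently with probability $(1-B)/2$, where $B\ge e^{-CI_i}$.*

*Proof.* Write bits as $\pm1$. For $s$ below any absolute constant, $\eta\asymp v\asymp\theta^2$. For $s\ge1$, $\eta=\theta\asymp1$ and $v\asymp1/p$.

(a) We first reduce to links with a small fixed error probability.

- If $p\le2^{-12}$, merge groups of $m=\lfloor2^{-12}/p\rfloor$ links by immediate forwarding, and put $r=1$.
- Otherwise put $m=1$, repeat each transmission $r$ times, and decode by majority. Here $r$ is the least odd integer with $r\ge17/\theta^2$.

We obtain $J=\lceil i/m\rceil$ links, usable for $K=\lfloor T'/r\rfloor$ rounds. Their error indicators $e_{j,k}$ are independent. Each has mean at most $2^{-12}$, by a union bound or Hoeffding's inequality respectively.

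In both cases $m/r\asymp v$ and $1/r\asymp\eta$. If $K<8$, the claim is trivial for large $C$. Otherwise, $J\le K/4$ when $c$ is small.

Number the endpoints of the new links $0,\dots,J$. Put $q_0(k)=\xi k$. For $j\ge1$, let $q_j(k)$ be the sum of the symbols decoded at endpoint $j$ in the first $k$ rounds. In round $k+1$, endpoint $j$ sends the sign of $q_j(k)-q_{j+1}(k)$, breaking ties arbitrarily. The output is the sign of $q_J(K)$.

Suppose $\xi=1$; the other case is symmetric. Considering separately whether $q_j(k)>q_{j+1}(k)$, we find

$$q_{j+1}(k+1)\ge\min\{q_{j+1}(k)+1-2e_{j,k},\ q_j(k)-1\}.$$

Unroll this inequality from $(J,K)$. There are at most $2^K$ paths. Each changes endpoint at most $J$ times and meets at most $K$ error indicators, all distinct. Hence

$$q_J(K)\ge K-2J-2\max_{\text{paths}}(\text{number of errors on the path}).$$

A wrong output requires at least $K/4$ errors on some path. This has probability at most $2^K\cdot2^K\cdot2^{-12K/4}=2^{-K}$, which proves (a).

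(b) Put $T'=\lfloor T/2\rfloor$, and let $r$ be the largest odd integer at most $\max(1,T'/i)$. If $i\le T'$, give each link in turn $r$ repetitions and decode by majority. Otherwise $r=1$, and we forward the bit through all links in one step.

Then $B=\theta_r^{\,i}$, where $\theta_r$ is the bias of the majority of $r$ independent signs of bias $\theta$. Differentiating the binomial tail gives

$$\frac{d\theta_r}{d\theta}=r\binom{r-1}{(r-1)/2}2^{1-r}(1-\theta^2)^{(r-1)/2}.$$

This is nonnegative, and it is at least $c\sqrt r$ for $\theta\le1/(2\sqrt r)$. Thus $\theta_r\ge c\min(1,\theta\sqrt r)$. Put $y=i/(v(T+i))$.

- If $s\ge1$, then $i\ge T$, $r=1$ and $y\ge1/(2v)$. Hence $1/\theta_r=1+1/v\le(1+y)^2$.
- If $s<1$, then $r\asymp(T+i)/i$, so $\theta^2r\asymp1/y$. Also $1/y=v+vT/i\le3$. Hence $1/\theta_r\le C\sqrt{1+y}\le(1+y)^{C'}$ for an absolute constant $C'$.

In both cases $B\ge e^{-CI_i}$. ∎

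#### 2) The Proof of Theorem 3

By the Neyman–Pearson lemma, the supremum defining $\delta_t(\epsilon)$ is attained by the event $\{\xi=1\}$ of Lemma 3 for a suitable $a_*$.

(a) Emulate the protocol of Lemma 4(a) with $T'=T-t$. Replacing $\xi$ by $\hat\xi$ lowers $P(\xi=1)-e^\epsilon Q(\xi=1)$ by at most $1+e^\epsilon$ times the error probability. This proves the lower bound. The upper bound is post-processing.

(b) Take $t=\lceil T/2\rceil$ and emulate the protocol of Lemma 4(b). This gives $\delta_i^*(0)\ge B\,\delta_t(0)$. Since $\mu_T/\sqrt2\le\mu_t\le1$, we have $\delta_t(0)=2\Phi(\mu_t/2)-1\ge c\mu_T$. The upper bound follows from Theorem 2(c) and (d), with $E'=\lceil Tb/N\rceil$. ∎

## V. Concluding Remarks

The two noises in residual perturbation play different roles. With random minibatches and large classes, input noise protects any architecture at a level that vanishes as the dataset grows. With bounded blocks, hidden noise amplifies the privacy of the features exponentially, but in the worst case only beyond depth of order $Tv$. At such depths, Theorem 2(c) also limits what the weights can learn from the features.

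Three limitations remain. We determine the critical depth only up to a constant factor. Our extremal networks are purpose-built, so particular architectures may be more private than Theorem 3 suggests. Finally, the noise levels in the experiments of [3] are too small to satisfy (3), and our results do not certify those experiments.
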